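# Learning Probabilistic Automata via Queries When States Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of probabilistic automata (PAs) from two oracles. The first reports the state distribution only up to a known partition of the $n$ states into $n-k$ classes. The second answers equivalence queries with counterexamples of the teacher's choice. We show that the query cost, meaning the total size of queries and hypotheses, lies between $2^{\Omega(k)}$ and $O(n^22^k)$. The upper bound needs no equivalence queries. The lower bound holds whenever the hypotheses are weighted automata with values in $[0,1]$, and it uses probabilities with exponentially many bits. The resulting threshold, that the cost is polynomial if and only if $k=O(\log n)$, holds already for $n$-bit probabilities.

For PA hypotheses we prove a second lower bound, $2^{k^{\Omega(1)}}$, with $O(\log k)$-bit probabilities and counterexamples of length at most $k$. It follows that neither PAs nor hidden Markov chains are polynomially learnable from string probabilities and equivalence queries when the hypotheses are of the same kind as the target. No complexity assumption is used.

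**Keywords.** Exact learning, probabilistic automaton, state distribution, equivalence query, hidden Markov chain.

## 1. Introduction

We work in the model of exact learning from queries. A learner questions a teacher about an unknown automaton and must end with an equivalent one. Angluin (1987) showed that two kinds of question suffice for deterministic finite automata (DFAs): asking for the value of a string, and asking for a counterexample to a proposed DFA.

Tzeng (1992a) asked which kinds of question suffice for probabilistic machines. For Markov chains in which the emitted symbol determines the next state, he showed that the analogues of Angluin's two queries are enough. For probabilistic automata (PAs) his algorithm uses a stronger oracle, SD, which reports the probability of every internal state after a given input. One of his arguments that this oracle is optimal is that the oracle AP, which reports only the accepting probability, does not suffice alone.

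That argument leaves two possibilities open. First, the weakness of AP is inherited from DFAs, where an equivalence oracle EQ removes it, so AP and EQ together might suffice for PAs. Second, many oracles lie between AP and SD. An oracle that hides only one bit of the state, for instance, might be nearly as useful as SD.

We settle both questions. Let the $n$ states be partitioned into $n-k$ classes, and let the oracle report the probability of each class. The case $k=0$ is SD and the case $k=n-2$ is AP. We measure the total size of the learner's queries and hypotheses, and we let the teacher choose the counterexamples. Our results hold for every partition.

(a) Without EQ, cost $O(n^22^k)$ suffices.

(b) With EQ, cost $2^{\Omega(k)}$ is still necessary, if the size of the target is its number of states, as in Tzeng's model. This holds for any hypotheses that are weighted automata with values in $[0,1]$, including PAs and quantum automata. The cost is superpolynomial whenever $k\ne O(\log n)$, even for targets with $n$-bit probabilities.

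(c) With PA hypotheses, cost $2^{k^{\Omega(1)}}$ is necessary even when all numbers and counterexamples are short. Thus AP and EQ do not make PAs polynomially learnable in Tzeng's sense, and revealing all but one bit of the state does not help.

The lower bounds apply to randomized learners with unlimited computing power, and hypotheses may have more states than the target.

The closest positive result is due to Bergadano and Varricchio (1996); see also Beimel et al. (2000). They learn weighted automata over a field, and hence the behavior of PAs, in polynomial time from AP and EQ. Their hypotheses may have negative weights. Result (b) shows that every efficient learner whose hypotheses are weighted automata must sometimes propose one that assigns some string a "probability" outside $[0,1]$. The approximate learners of Kakade et al. (2023) and Liu and Moitra (2024) for hidden Markov chains also return models outside the target class.

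On the negative side, van Heerdt et al. (2020) and Daviaud and Johnson (2023) show that algorithms in Angluin's style can fail over semirings such as the nonnegative integers. These results concern particular ways of forming hypotheses. Kiefer and Wachter (2014) show that minimizing a PA is NP-hard, which concerns computation time and hypotheses of minimum size.

Our lower bounds use the certificate method of Hegedűs (1995) and Hellerstein et al. (1996). The teacher answers according to a function that no small hypothesis computes, but that agrees with some small PA on any modest amount of data. The main work is to construct such functions.

## 2. Learning probabilistic automata with hidden states

### 2.1. Definitions

In Section 2 the alphabet is $\Sigma=\{0,1\}$. We write $\lambda$ for the empty string, and $[\,\cdot\,]$ for the value, 0 or 1, of a condition.

**Definition 2.1** *A* weighted automaton *$A$ of size $s$ consists of a real row vector $\alpha$, real $s\times s$ matrices $N(0),N(1)$ and a real column vector $\beta$. It computes $f_A(x)=\alpha N(x)\beta$, where $N(x)$ is the product of the matrices of the symbols of $x$. It is* positive *if all its entries are nonnegative, and* sound *if $0\le f_A(x)\le1$ for all $x$. Two automata are* equivalent *if they compute the same function.*

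A PA $U=(Q,\Sigma,M,\rho,F)$ is the case in which the initial vector $\rho$ and the matrices $M(\sigma)$ are stochastic and the final vector is the indicator of $F\subseteq Q$. It is both positive and sound. Its state distribution after $x$ is $P_U(x)=\rho M(x)$. Targets have rational entries.

A quantum automaton of dimension $q$ acts linearly on $q\times q$ Hermitian matrices, so it is a sound automaton of size $q^2$.

**Definition 2.2** *A* view *consists of a set $Q$ of $n$ states, a partition $\Pi$ of $Q$ into classes, and a union $F$ of classes with $\emptyset\ne F\ne Q$. Its* defect *is $k=n-|\Pi|$. For a target with states $Q$ and final states $F$, the oracle $\mathrm{SD}_\Pi$ maps a string $x$ to the probabilities that $P_U(x)$ gives to the classes.*

The learner knows the view. Since $F$ is a union of classes, $\mathrm{SD}_\Pi$ is always at least as informative as AP. The oracle EQ receives a hypothesis. It either confirms equivalence, or returns a string on which the hypothesis is wrong together with the correct value.

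**Definition 2.3** *A query about a string $x$ costs $|x|+1$. A hypothesis, whether sent to* EQ *or output, costs its size. The* cost *of a run is the sum of these amounts. A learner* fails within cost $C$ *if it does not output a correct hypothesis at total cost $C$ or less.*

Cost is a lower bound on running time. As in Tzeng (1992a, Definition 2.6), a class is *polynomially learnable* if some correct learner has, at every moment, used time polynomial in $n$ and in the length of the longest answer received so far.

We use the following standard fact (Paz, 1971; Tzeng, 1992b).

**Lemma 2.4** *Inequivalent weighted automata of sizes $s$ and $s'$ differ on a string of length less than $s+s'$.*

### 2.2. Learnability as a function of the defect

**Theorem 2.5** *For every view, a weighted automaton equivalent to the target can be found using $\mathrm{SD}_\Pi$ alone, at cost $O(n^22^k)$ and with $2^kn^{O(1)}$ arithmetic operations. With no bound on computation time, an equivalent PA can be output at cost $O(n^22^k)$.*

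**Theorem 2.6** *For every integer $d\ge1$ there is a constant $c_d$ with the following property. Let $r\ge2$ be an integer, take any view of defect $k\ge c_dr$, and take any learner that uses $\mathrm{SD}_\Pi$,* EQ *and sound hypotheses. For some target and teacher, the learner fails within cost $2^{dr}/c_d$ with probability at least $1/2$.*

*The entries of the target have at most $c_dr2^r$ bits. Each counterexample is shorter than $n$ plus the size of the hypothesis.*

**Corollary 2.7** *Consider learning from $\mathrm{SD}_\Pi$ and* EQ*, with either PA hypotheses or sound hypotheses.*

*(a) For every view, the optimal cost is between $2^{\Omega(k)}$ and $O(n^22^k)$.*

*(b) A sequence of views with $n$ states and defect $k(n)$ admits cost polynomial in $n$ if and only if $k(n)=O(\log n)$. This remains true if the entries of the targets have at most $n$ bits.*

**Proof:** The upper bounds are Theorem 2.5. For (a), apply Theorem 2.6 with $d=1$ and $r=\lfloor k/c_1\rfloor$.

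For (b), suppose that $k(n)/\log n$ is unbounded. Fix any $d$ and let $r=\lfloor\frac12\log_2n\rfloor$. For infinitely many $n$ we have $k(n)\ge c_dr$ and $c_dr2^r\le n$. For these $n$ the cost exceeds $n^{d/2}/(2^dc_d)$. □

In Theorem 2.6 a large hypothesis may receive a long counterexample, and the definition of polynomial learnability would then grant the learner more time. The next theorem removes this possibility.

**Theorem 2.8** *There is an $\varepsilon>0$ with the following property. Take any view of sufficiently large defect $k$, and any learner that uses $\mathrm{SD}_\Pi$,* EQ *and PA hypotheses. For some target with $O(\log k)$-bit entries and some teacher, both of the following hold with probability at least $1/2$.*

*(a) The learner fails within cost $2^{k^\varepsilon}$.*

*(b) Until that cost is exceeded, every counterexample has length at most $k$, and every number returned has $O(k\log k)$ bits.*

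**Corollary 2.9** *With PA hypotheses, PAs are not polynomially learnable using* AP *and* EQ*. The same holds for $\mathrm{SD}_\Pi$ and* EQ*, even if every class of $\Pi$ has at most two states.*

**Proof:** Take $k=n-2$ in the first case and $k=\lfloor n/2\rfloor$ in the second. In the runs given by Theorem 2.8, all answers have length polynomial in $n$. A polynomial learner would therefore have to finish at polynomial cost, which it does not. □

The rest of Section 2 proves the three theorems.

### 2.3. Learning with the $\mathrm{SD}_\Pi$ oracle

#### 2.3.1. The algorithm

We combine the basis search of Tzeng (1992a) with the idea of Vasilevskii (1973) and Chow (1978) that $k$ unseen states are exposed by suffixes of length about $k$. Let $\mathrm{sig}(x)$ be the row vector that lists the answers $\mathrm{SD}_\Pi(xy)$ for all $|y|\le k$.

*Table 1.* Learning from the $\mathrm{SD}_\Pi$ oracle.

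1. Start with an empty list and a queue containing $\lambda$.
2. While the queue is not empty, remove a string $x$. If $\mathrm{sig}(x)$ is outside the span of the signatures of the listed strings, list $x$ and put $x0$ and $x1$ in the queue.
3. Let $x_1=\lambda,x_2,\dots$ be the listed strings. Solve $\mathrm{sig}(x_i\sigma)=\sum_jN(\sigma)[i,j]\,\mathrm{sig}(x_j)$ for $N(0)$ and $N(1)$.
4. Return $N$, with $\alpha=(1,0,\dots,0)$ and $\beta[j]=f_U(x_j)$.

#### 2.3.2. Correctness

Let $O_0$ be the span of the indicator columns of the classes, and let
$$O_{j+1}=O_0+M(0)O_j+M(1)O_j.$$
These spaces increase, and they are constant once two consecutive ones are equal. Since $\dim O_0=n-k$, we have $O_{k+1}=O_k$.

Now $\mathrm{sig}(x)=P_U(x)Z$ for a matrix $Z$ with column space $O_k$. As $M(\sigma)O_k\subseteq O_k$, there are matrices $Z_\sigma$ with $M(\sigma)Z=ZZ_\sigma$. Hence $\mathrm{sig}(x\sigma)=\mathrm{sig}(x)Z_\sigma$. Induction on $|x|$ gives
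$$\mathrm{sig}(x)=\sum_j(\alpha N(x))[j]\;\mathrm{sig}(x_j).$$
The accepting probability is a linear function of the signature, so $f_U(x)=\alpha N(x)\beta$.

#### 2.3.3. Complexity

At most $n$ strings are listed, so at most $2n+1$ are examined. Each needs fewer than $2^{k+1}$ queries, of length at most $n+k$. The remaining work is Gaussian elimination.

To output a PA, enumerate the rational PAs with $n$ states until one is equivalent to the automaton found. Lemma 2.4 makes this test effective, and no further queries are needed. This proves Theorem 2.5. □

### 2.4. The adversary

Replacing $F$ by $Q\setminus F$ changes $f_U$ to $1-f_U$ and leaves $\mathrm{SD}_\Pi$ unchanged. A PA hypothesis can be complemented with no new state, and a sound hypothesis with one. The defect is the sum over the classes of their size minus one. So, at the price of a factor 2 in cost, we assume from now on that the classes outside $F$ contribute at least half of it.

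**Lemma 2.10** *Let $\{g_u\}$ be a finite family of functions computed by positive rational automata of size $s$, and let $k\ge4s+2$. There are $\gamma>0$ and targets $U_u$ on the view such that*
$$f_{U_u}(x)=\gamma^{|x|+1}g_u(x).$$
*The answer $\mathrm{SD}_\Pi(x)$ is a function of this number, and the function does not depend on $u$. If the given entries have a common denominator, and it and all numerators have at most $b$ bits, then the entries of $U_u$ have $O(b+\log s)$ bits.*

**Proof:** Add a coordinate 0 to each automaton $(\alpha,N,\beta)$. Set $\alpha'[0]=\alpha\beta$ and $N'(\sigma)[i,0]=(N(\sigma)\beta)[i]$ for $i\geq 1$, and let row 0 of $N'(\sigma)$ be zero. Coordinate 0 of $\alpha'N'(x)$ is then $g_u(x)$. Let $R$ be the least positive integer that bounds all entries of all the $\alpha'$ and $N'$. Put $\gamma=1/((s+1)R)$.

Choose states $q_{0,1}\in F$ and $q_{0,0}\notin F$. After $q_{0,0}$ is removed, the classes outside $F$ still contribute at least $2s$ to the defect. A class of $c$ states contains at least $(c-1)/2$ disjoint pairs. So we can choose disjoint pairs $\{q_{i,0},q_{i,1}\}$, $1\le i\le s$, each within one class outside $F$ and none containing $q_{0,0}$. All other states will be unreachable.

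The target starts by choosing $j\in\{0,\dots,s\}$ uniformly. It enters $q_{j,1}$ with probability $\alpha'[j]/R$, and $q_{j,0}$ otherwise. From $q_{i,e}$, on symbol $\sigma$, it again chooses $j$ uniformly. It enters $q_{j,1}$ with probability $e\,N'(\sigma)[i,j]/R$, and $q_{j,0}$ otherwise.

After reading $x$, state $q_{j,1}$ has probability $\gamma^{|x|+1}(\alpha'N'(x))[j]$, and each pair has total probability $1/(s+1)$. The only reachable final state is $q_{0,1}$, and only pair 0 is split between classes. The claims follow. □

Let $g$ be a further function, which we call the *decoy*. A string $x$ *exposes* $u$ if $g_u(x)\ne g(x)$. Below, $u$ is uniformly random, and "hypothesis" refers to the class available to the learner.

**Lemma 2.11** *Suppose that each hypothesis $h$ of size at most $C$ is assigned a string $x_h$ with $f_h(x_h)\ne\gamma^{|x_h|+1}g(x_h)$. Suppose also that*

- *every string $x$ exposes $u$ with probability at most $\delta(|x|+1)$, and*
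- *every $x_h$ exposes $u$ with probability at most $\delta\cdot\mathrm{size}(h)$.*

*Then for every learner there are a target $U_u$ and a teacher such that, with probability at least $1-\delta C$, the learner fails within cost $C$ and, up to that cost, receives $x_h$ for each equivalence query $h$.*

**Proof:** The teacher returns $x_h$ whenever that string is defined and is a counterexample. Otherwise it returns a shortest counterexample, if there is one.

Fix the learner's random choices. Consider the run in which all answers are computed from $\gamma^{|x|+1}g(x)$ and each $h$ receives $x_h$. Stop it before its cost exceeds $C$. This run does not depend on $u$.

Collect the queried strings and the strings $x_h$, including the one for the output if there is an output. The probability that one of them exposes $u$ is at most $\delta C$. If none does, the real run on $U_u$ is identical, and every hypothesis in it is wrong. Averaging over the learner's choices gives a suitable $u$. □

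### 2.5. The lower bound for sound hypotheses

#### 2.5.1. Overview

A string describes a walk on the integers from $0$ to $L-1$. The decoy charges a tiny amount for a step of $+1$ and at least 1 for a longer upward step, and then subtracts 1. It is negative on the walk that visits every integer in order, so no sound hypothesis computes it.

A walk that avoids $u$ must jump over $u$. An automaton that knows $u$ can find this jump and take the subtracted 1 out of its charge, using only nonnegative weights. The use of an exponentially long counting string is familiar from Meyer and Stockmeyer (1972).

#### 2.5.2. The construction

In this subsection, *bounded* means bounded by a function of $d$ alone. Put $\ell=dr$, $L=2^\ell$ and $B=dL$. A number $a\in\{0,\dots,L-1\}$ is written with $\ell$ bits, least significant first. Let $a_1,\dots,a_d$ be its digits in base $2^r$, and let $a^+=(a+1)\bmod L$. Define
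$$D(a,b)=\sum_{i=1}^dB^{\,b_i-a^+_i-1}.$$

A string $x$ of length $T\ell$ encodes numbers $a^1,\dots,a^T$. Put $a^0=0$ and $a^{T+1}=L-1$. For $1\le u\le L-2$, let $J_u(a,b)=[a<u<b]$, and define
$$g(x)=\sum_{t=0}^TD(a^t,a^{t+1})-1,$$
$$g_u(x)=\sum_{t=0}^TD(a^t,a^{t+1})-[\,J_u(a^t,a^{t+1})=1\text{ for some }t\,].$$
Both functions are 0 on strings whose length is not a multiple of $\ell$.

**Lemma 2.12** *Each $g_u$ is computed by a positive automaton of size $s$, where $s\ge\ell$ and $s/\ell$ is bounded. The entries have a common denominator, and it and the numerators have $O_d(r2^r)$ bits. The decoy $g$ is computed by a weighted automaton of size at most $2s$.*

**Proof:** Call a function of an $\ell$-bit number $a$ *narrow* if it has the form $\alpha N_1(\sigma_1)\cdots N_\ell(\sigma_\ell)\beta$, where $\sigma_1,\dots,\sigma_\ell$ are the bits of $a$ and all factors are nonnegative and of bounded dimension. Sums and products of boundedly many narrow functions are narrow, by direct sums and Kronecker products. If $\varphi$ is narrow, then so is $a\mapsto\varphi(a^+)$, because the increment needs only a carry bit.

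Comparisons of $a$, or of a digit $a_i$, with a constant are narrow. So are the functions $B^{\pm a_i}$, which are products of one factor per bit. For $0\le c<2^r$, the following two functions are also narrow:
$$[a_i\le c]\,(B^{c-a_i}-1)=(B-1)\sum_{a_i<j\le c}B^{c-j},\tag{1}$$
$$[a_i>c]\,(B^{a_i-c-1}-1)=(B-1)\sum_{c<j<a_i}B^{j-c-1}.\tag{2}$$
To compute either sum, guess the bits of $j$ while reading those of $a_i$. Multiply in the power of $B$ bit by bit, and keep the status of the two comparisons.

Clearly $D(a,b)$ is a sum of boundedly many products $\varphi(a)\psi(b)$ of narrow functions. We claim that $D-J_u$ is too.

Divide the pairs $(a,b)$ into cells according to how each digit of $a$, $a^+$ and $b$ compares with the corresponding digit of $u$. There are at most $3^{3d}$ cells. The indicator of a cell is a product $\varphi(a)\psi(b)$ of narrow functions, and $J_u$ is constant on each cell. On a cell with $J_u=0$, we multiply $D$ by the indicator.

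On a cell with $J_u=1$ we have $a^+\le u<b$. Let $i$ be the most significant position at which the digits of $a^+$, $u$ and $b$ are not all equal. Then $a_i^+\le u_i\le b_i$, and at least one inequality is strict. Put $c=u_i$ if $u_i<b_i$, and $c=u_i-1$ otherwise. The cell determines $i$ and $c$, and $a_i^+\le c<b_i$ throughout it.

With $X=B^{c-a_i^+}$ and $Y=B^{b_i-c-1}$, the $i$th term of $D$ is $XY$, and
$$XY-1=(X-1)Y+(Y-1).$$
By (1) and (2), this expression times the indicator of the cell has the required form. The other terms of $D$ are unchanged. This proves the claim.

We now build an automaton of bounded size that reads one number at a time. A deterministic control records whether the last number was below $u$, and whether a jump over $u$ has occurred. On reading $a^t$, a path updates this record and may leave the control. To leave, it selects a product $\varphi\psi$ from the expansion of $D$ if a jump has occurred, and from that of $D-J_u$ otherwise. It takes weight $\varphi(a^t)$ now and weight $\psi(a^{t+1})$ on the next number. It then stays in a final state with weight 1.

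On $a^0,\dots,a^{T+1}$, the paths sum to $\sum_tD(a^t,a^{t+1})$, less 1 for the first jump if there is one. This is $g_u(x)$. Absorb the fixed numbers $a^0$ and $a^{T+1}$ into the initial and final vectors.

Every transition weight is narrow, so each transition can be replaced by $\ell$ layers of bounded size. Give the new internal states final weight 0. The result is a positive automaton for $g_u$ of size $O_d(\ell)$, which we pad to a common size $s\ge\ell$. Its entries are obtained from bounded integers and powers $B^j$, $|j|\le2^r$, by boundedly many additions, subtractions and multiplications. This gives the bound on bits.

For $g$, use the expansion of $D$ throughout, and subtract a cycle of $\ell$ states. □

#### 2.5.3. Proof of Theorem 2.6

Choose $c_d$ so that $k\ge c_dr$ implies $k\ge4s+2$, and apply Lemma 2.10.

On the string that encodes $1,2,\dots,L-2$, the decoy has value $(L-1)d/B-1<0$. So no sound hypothesis $h$ computes $\gamma^{|x|+1}g(x)$. This function has an automaton of size at most $2s$. By Lemma 2.4, the two differ on a string $x_h$ with
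$$|x_h|<\mathrm{size}(h)+2s.$$
Since $2s+1\le n$, these counterexamples have the promised length. So do the shortest counterexamples that the teacher uses otherwise.

If $u$ is not among $a^1,\dots,a^T$, the first number above $u$ is preceded by one below $u$, and so $g_u(x)=g(x)$. Hence $x$ exposes $u$ with probability at most $|x|/(\ell(L-2))$. As $s/\ell$ is bounded, the conditions of Lemma 2.11 hold with $\delta=O_d(1/L)$. Take $C=1/(2\delta)$ and enlarge $c_d$ as needed. □

### 2.6. The lower bound with short counterexamples

#### 2.6.1. Overview

Here a string consists of $T$ blocks. Each block encodes an assignment to an unsatisfiable system of equations. The decoy counts the violated equations in all blocks and subtracts 1. A target tests one secret equation in each block. It almost always finds a violation, and it omits that one from the count.

To show that the decoy needs many states, we reduce to a single block by linear programming duality. We then bound the nonnegative rank of a matrix. We do not use that matrix itself as the decoy, because large nonnegative rank is always witnessed approximately by a small submatrix (Hrubeš, 2024).

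The equations are those of Tseitin (1968), and Lemma 2.13 follows Grigoriev (2001). Lemma 2.14 is a form of the lifting arguments of Göös et al. (2016), Kothari et al. (2017) and Göös, Pitassi and Watson (2017). We prove the versions we need.

#### 2.6.2. The construction

In this subsection $d$ is a large parameter. Take a loopless multigraph with $4d$ vertices, and with degrees at most an absolute constant $\Delta$, such that
$$|\partial A|\ge|A|\quad\text{for every vertex set }A\text{ with }|A|\le2d.\tag{3}$$
Here $\partial A$ is the set of edges leaving $A$. Such graphs are obtained by repeating the edges of bounded-degree expanders (see Hoory et al., 2006). Let $E$ be the edge set and $\nu=|E|$, so that $2d\le\nu\le2\Delta d$.

For $z\in\{\pm1\}^E$ and $S\subseteq E$, put $\chi_S(z)=\prod_{i\in S}z_i$. Give the vertices signs $c_v$ whose product is $-1$, and let
$$V_v(z)=[\chi_{\partial\{v\}}(z)\ne c_v],\qquad V=\sum_vV_v.$$
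The product of all the $\chi_{\partial\{v\}}$ is 1. Hence $1\le V\le4d$.

Let $m$ be the least power of two with $m\ge\nu^{22}$. A *block* $w$ is a binary string that lists pointers $\xi_i\in\{1,\dots,m\}$ for all $i\in E$, and then signs $y_{i,j}$ for all $i\in E$ and $1\le j\le m$. It has length $\ell=\nu(\log_2m+m)$ and encodes the assignment $z_i=y_{i,\xi_i}$. We regard $V_v$ and $V$ as functions of $w$.

Put $T=4d^2$. For each sequence $u=(u_1,\dots,u_T)$ of vertices, define
$$g(w_1\cdots w_T)=\sum_tV(w_t)-1,$$
$$g_u(w_1\cdots w_T)=\sum_tV(w_t)-[\,V_{u_t}(w_t)=1\text{ for some }t\,].$$
Both functions are 0 on strings of length other than $T\ell$. Every block violates some equation, so for every string $x$,
$$\Pr_u\big(g_u(x)\ne g(x)\big)\le(1-1/(4d))^T\le2^{-d}.\tag{4}$$

Moreover,
$$g_u=\sum_t\sum_{v\ne u_t}V_v(w_t)+\sum_tV_{u_t}(w_t)\,[\,V_{u_{t'}}(w_{t'})=1\text{ for some }t'<t\,].$$
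Each of these $4dT$ terms is computed by a DFA that stores its position, at most $\Delta$ pointers, a parity bit and a flag. Their disjoint union is a positive automaton for $g_u$ with entries 0 and 1. Its size $s$ satisfies $T\ell\le s\le d^{O(1)}$.

#### 2.6.3. The decoy needs many states

Expectations below are taken over uniform distributions.

**Lemma 2.13** *There is a polynomial $\mu(z)$ of degree at most $d$ such that*

*(a) $\mathbf E\mu=1$ and $|\mu|\le(2\nu)^d$;*

*(b) $\mathbf E(\mu V)=0$;*

*(c) $\mathbf E(\mu\mid z_I)\ge0$ for every $I\subseteq E$ with $|I|\le d$.*

**Proof:** Let $\mathcal A$ consist of the vertex sets $A$ with $|A|\le2d$ and $|\partial A|\le d$. By (3), each has at most $d$ vertices, so the symmetric difference of two of them has at most $2d$. The map $\partial$ preserves symmetric differences. By (3) again, it is injective on $\mathcal A$. Put
$$\mu=\sum_{A\in\mathcal A}c_A\chi_{\partial A},\qquad c_A=\prod_{v\in A}c_v.$$

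The constant term is 1, and there are at most $(\nu+1)^d$ terms. This gives (a). For $d\ge\Delta$, all singletons lie in $\mathcal A$, so $\mathbf E(\mu\chi_{\partial\{v\}})=c_v$. Since $V_v=(1-c_v\chi_{\partial\{v\}})/2$, we get (b).

Conditioning on $z_I$ keeps the terms with $\partial A\subseteq I$. These sets $A$ form a group under symmetric difference. For fixed $z$, the map $A\mapsto c_A\chi_{\partial A}(z)$ is a homomorphism from this group to $\{\pm1\}$. Its sum is either zero or the order of the group. This gives (c). □

We need the inequality of Bonami (1970): if $\varphi$ is a polynomial of degree at most $j$ in independent uniform signs and $p\ge2$, then $\|\varphi\|_p\le(p-1)^{j/2}\|\varphi\|_2$.

**Lemma 2.14** *For all functions $a(\xi)$ and $b(y)$ with values in $[0,1]$,*
$$\mathbf E\big(\mu(z)\,a(\xi)\,b(y)\big)\ge-2^{-d}.$$

**Proof:** Write $K=(2\nu)^d$. The expression is linear in $a$, so we may assume that $a$ is the indicator of a set of pointer vectors. We cut this set into pieces.

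Suppose that the remaining set $X$ has density at least $m^{-d/4}$. Choose a maximal $I\subseteq E$ such that some value $\zeta$ of $\xi_I$ has probability at least $m^{-|I|/2}$ in $X$. The empty set qualifies, so such an $I$ exists. Remove the piece $\{\xi\in X:\xi_I=\zeta\}$, and repeat.

The density of the piece is at most $m^{-|I|}$ and at least $m^{-d/4-|I|/2}$. Hence $|I|\le d/2$. By maximality, for $S\subseteq E\setminus I$, every value of $\xi_S$ has probability at most $m^{-|S|/2}$ within the piece.

Fix a piece. On it, $z_I$ depends only on $y$. Expand
$$\mu(z)=\sum_{S\subseteq E\setminus I}\mu_S(z_I)\,\chi_S(z).$$
We always have $|\mu_S|\le K$. For $|S|\le d/2$, Lemma 2.13(c) applied to $I\cup S$ gives $|\mu_S|\le\mu_\emptyset$.

Let $\varphi_S(y)$ be the average of $\chi_S(z)$ over the piece. It is a polynomial of degree $|S|$ in $y$, and its coefficients are the probabilities of the values of $\xi_S$. Hence $\|\varphi_S\|_2\le m^{-|S|/4}$. Bonami's inequality gives
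$$\sum_{|S|=j}\|\varphi_S\|_d\le\big(\nu\sqrt d\,m^{-1/4}\big)^j\le\nu^{-4j}.$$

Let $\Psi$ be the sum of $|\varphi_S|$ over $1\le|S|\le d/2$, and let $\Psi'$ be the sum over $|S|>d/2$. Then $\|\Psi\|_d\le\nu^{-2}$ and $\mathbf E\Psi'\le2\nu^{-2d}$. For each $y$, the average of $\mu$ over the piece is at least
$$\mu_\emptyset(1-\Psi)-K\Psi'\ \ge\ -K(\Psi^d+\Psi').$$
Multiplying by $b(y)$ and averaging over $y$ gives at least $-3K\nu^{-2d}$.

The densities of the pieces sum to at most 1. The set left over contributes at least $-Km^{-d/4}\ge-K\nu^{-2d}$. The total is therefore at least $-4(2/\nu)^d\ge-2^{-d}$. □

**Lemma 2.15** *If a positive automaton of size $H$ agrees with a positive multiple of $g$ on all strings of length $T\ell$, then $H^2+1\ge2^d/(16d^3)$.*

**Proof:** Rescale so that the automaton $(\alpha,N,\beta)$ agrees with $g$ on these strings. In the space of real functions of one block $w$, let $\mathcal K$ be the cone generated by the constant 1 and the $H^2$ entries of $N(w)$. We claim that $V-1/T\in\mathcal K$.

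Otherwise, Farkas' lemma gives a linear functional $\Lambda$ that is nonnegative on $\mathcal K$ and satisfies $\Lambda(V-1/T)<0$. After adding a small positive multiple of the uniform average and rescaling, we may assume that $\Lambda(1)=1$. Apply $\Lambda$ in each of the variables $w_1,\dots,w_T$ to the identity
$$\alpha N(w_1)\cdots N(w_T)\beta=\sum_tV(w_t)-1.$$
The left side becomes a product of nonnegative vectors and matrices. The right side becomes $T\Lambda(V)-1<0$. This contradiction proves the claim.

So there are nonnegative numbers $\theta$ and $\theta_{pq}$ such that, splitting $w$ into its parts $\xi$ and $y$,
$$V(w)-\frac1T=\theta+\sum_{p,j}N(\xi)[p,j]\;\Big(\sum_q\theta_{pq}N(y)[j,q]\Big).$$
The right side is a sum of $H^2+1$ products of a nonnegative function of $\xi$ and a nonnegative function of $y$. Each product is at most $4d$ everywhere. It can therefore be written as $4d\,a(\xi)b(y)$, with $a$ and $b$ taking values in $[0,1]$.

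Multiply by $\mu(z)$ and average. A uniform block encodes a uniform $z$, so Lemmas 2.13 and 2.14 give
$$-1/T\ge-4d\,(H^2+1)\,2^{-d}.$$
Substituting $T=4d^2$ completes the proof. □

#### 2.6.4. Proof of Theorem 2.8

Take the largest $d$ for which $4s+2\le k$, so that $d=k^{\Omega(1)}$. Apply Lemma 2.10. The entries of the targets have $O(\log k)$ bits.

Let $C=2^{d/3}$. By Lemma 2.15, for large $d$, every PA $h$ of size at most $C$ differs from $\gamma^{T\ell+1}g$ on some string $x_h$ of length $T\ell\le k$. By (4), Lemma 2.11 applies with $\delta=2^{-d}$, and $\delta C\le1/2$.

Finally, every accepting probability of a target is $\gamma^{T\ell+1}$ times an integer between 0 and $4dT$. Hence all numbers returned have $O(k\log k)$ bits. □

### 2.7. Remark

The teacher's freedom to choose counterexamples is essential. Order strings by length and then lexicographically, and suppose that EQ must return the first counterexample, as in Ibarra and Jiang (1991). Then AP and EQ suffice at polynomial cost, if computation is free and PA hypotheses may have real algebraic entries.

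To see this, run the algorithm of Beimel et al. (2000). When it proposes a weighted automaton $A$, find an $n$-state PA $h$ whose first disagreement $x$ with $A$ comes as late as possible. Lemma 2.4 and the decidability of the theory of the reals make this effective. If there is no disagreement, submit $h$ in place of $A$.

Otherwise, by the choice of $h$, the target disagrees with $A$ at or before $x$. An AP query tests $x$ itself. If the target agrees with $A$ there, the first counterexample to $h$ precedes $x$, and so it is also a counterexample to $A$.

## 3. Learning hidden Markov chains

A *hidden Markov chain* has an initial distribution $\rho$ and nonnegative matrices $M(\sigma)$ whose sum is stochastic. The probability that its output begins with $x$ is the sum of the entries of $\rho M(x)$. The oracle GP returns this probability.

When the state and the emitted symbol determine the next state, and the initial state is fixed, Tzeng (1992a, Theorem 3.5) learns such chains in polynomial time from GP and EQ. His theorem does not extend to general chains.

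**Theorem 3.1** *Hidden Markov chains over four symbols are not polynomially learnable using* GP *and* EQ*, if the hypotheses are hidden Markov chains. For $n$-state targets the cost is $2^{n^{\Omega(1)}}$, even with counterexamples of length at most $n$.*

**Proof:** Take the targets $U_u$ of Section 2.6 on a view with $d^{O(1)}$ states and a single final state. From $U_u$ build a chain over $\{0,1,+,-\}$. It emits $T\ell$ uniformly random bits and runs $U_u$ on them. It then emits $+$ if $U_u$ accepts and $-$ otherwise, and after that it emits only 0. With a counter for the length, this takes $n=d^{O(1)}$ states.

For $|x|=T\ell$, the string $x{+}$ has probability $2^{-T\ell}f_{U_u}(x)$. Every GP answer depends on at most one value of $f_{U_u}$ and has $d^{O(1)}$ bits.

For a hypothesis chain, the probability of $x{+}$, as a function of $x$, is computed by a positive automaton of the same size. By Lemma 2.15, a hypothesis with at most $2^{d/3}$ states disagrees with the correspondingly scaled decoy on some string $x{+}$ with $|x|=T\ell$. The proof of Lemma 2.11 now applies with $C=2^{d/3}$ and $\delta=2^{-d}$. □

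## 4. Conclusion

For oracles that merge states, the defect $k$ governs the cost of exact learning with probabilistic hypotheses. Up to a polynomial factor in $n$, the cost is $2^{\Theta(k)}$, with or without equivalence queries. In this sense Tzeng's oracle is optimal to within $O(\log n)$ merged states. String probabilities and counterexamples suffice for DFAs, for Tzeng's Markov chains and for weighted automata over a field. They do not suffice for PAs or hidden Markov chains when hypotheses must belong to the target class.

Our lower bounds concern exact equivalence and rely on very small differences of probability, so they make no claim about approximate learning. Two questions remain open. The first is whether a PA can be output in polynomial time, and not only at polynomial cost, when $1\le k=O(\log n)$. The second is whether the bound of Theorem 2.8 can be raised to $2^{\Omega(k)}$.
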